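\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\e}{\epsilon}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Coordination under nearest-neighbor rules\\ cannot be decided from the initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang (2004) proved that the agents of the Vicsek model reach a common heading whenever their neighbor-graphs are finally jointly connected, and proposed to look for conditions stated in terms of the initial state. This paper shows that no algorithmically checkable condition of this kind is both necessary and sufficient. For the noiseless planar model with arithmetic averaging of headings, there are a (large) number of agents and fixed rational initial headings for which it is undecidable whether given initial positions lead to coordination. The positions are given in closed form, as rational points plus values of one explicit series, and several agents may share a position. If the agents average velocities instead of headings, all initial data can be taken rational, and the problem is $\Pi^0_1$-complete. On the same instances, final and periodic joint connectivity are undecidable as well.
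\end{abstract}

\section{Introduction}
How a group of moving agents comes to agree on a direction through local interaction alone is a question shared by physics \cite{Vicsek95}, computer graphics \cite{Rey87} and control theory \cite{JLM03}.

We study the noiseless form of the model of Vicsek \emph{et al.} \cite{Vicsek95}, as formulated in \cite{JLM03,LW04}. Agents travel in the plane at a common speed. At every step, each agent replaces its heading by the arithmetic mean of the headings found within a fixed distance of it. The headings thus move the agents, the positions determine the \emph{neighbor-graph}, and this graph determines the next headings.

Jadbabaie, Lin, and Morse \cite{JLM03} cut this loop by treating the sequence of graphs as given. They proved coordination when the graphs are \emph{periodically jointly connected}. Li and Wang \cite{LW04} weakened the hypothesis to \emph{final joint connectivity}, which only asks that the edges occurring infinitely often form a connected graph; see also \cite{Mor05,HB06}. Both hypotheses concern the whole future of the system. Li and Wang therefore closed their paper by proposing to account for the evolution of the graphs, and to find conditions for coordination in terms of the initial state.

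Later work has made progress in two directions. Large groups with random initial states coordinate with high probability under suitable assumptions on the radius and the speed \cite{TG07,CLG12}. For arbitrary rational initial states, Chazelle \cite{Cha14} showed that the graph of a closely related velocity-averaging model stops changing within a time bounded by a tower of twos; see also \cite{CK22}. His model includes a hysteresis rule that suppresses edge changes caused by very small motions, and he showed that without it the graph can alternate forever.

This paper shows that the nearest-neighbor rule, without hysteresis, can simulate any Turing machine with a number of agents that does not depend on the input. The agents coordinate if and only if the machine does not halt. Hence coordination is undecidable, and every effective list of sufficient conditions misses some initial state that coordinates. For the constant-speed model our initial headings are rational and our initial positions are in closed form (Definition~\ref{def:closed}). For the variant in which velocities are averaged, all initial data are rational. In both cases the initial states are finely tuned and contain coincident agents; we make no claim about typical states.

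The closest earlier result is Chazelle's theorem that general \emph{influence systems} are Turing-complete, so that their connectivity properties are undecidable \cite{Cha12}. There the weights and the rule that selects the directed graph are designed to suit the machine. We borrow from that proof the use of negated copies of the agents and of a steadily shrinking scale. Storing a tape in the digits of a coordinate is an older idea; see \cite{Moo90}. The difficulty in the Vicsek model is that only the initial state can be designed: all agents are alike, influence is mutual, and every heading converges. By contrast, whether a finite set of stochastic matrices yields consensus under \emph{every} switching signal is decidable \cite{BO14}.

Section~2 defines the model and the decision problem. Section~3 proves undecidability, first without and then with a leader. Section~4 lists what remains open.

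\section{The Vicsek model and the nearest-neighbor rule}
We identify the plane with $\complex$, write $\I$ for the imaginary unit, and take the radius and the speed to be $1$. A point is \emph{rational} if both its coordinates are. At time $t=0,1,2,\dots$, agent $i\in\{1,\dots,n\}$ has a position $z_i(t)\in\complex$. Its set of neighbors is
\[
\mathcal N_i(t)=\{j\ne i:\ |z_i(t)-z_j(t)|\le 1\},
\]
and $\sigma(t)$ denotes the resulting undirected graph.

\begin{defi}\label{def:model}
In the \emph{Vicsek model}, agent $i$ has a heading $\theta_i(t)\in\real$, and
\begin{equation}\label{eq:vicsek}
\theta_i(t+1)=\frac{\theta_i(t)+\sum_{j\in\mathcal N_i(t)}\theta_j(t)}{1+|\mathcal N_i(t)|},
\qquad z_i(t+1)=z_i(t)+\exp(\I\theta_i(t)).
\end{equation}
In the \emph{velocity model}, agent $i$ has a velocity $u_i(t)\in\complex$, the velocities are averaged by the same rule, and $z_i(t+1)=z_i(t)+u_i(t)$. An initial state \emph{coordinates} if all headings (respectively, all velocities) converge to the same limit.
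\end{defi}

Let $\sigma(\infty)$ consist of the edges that belong to infinitely many $\sigma(t)$. The graphs are \emph{finally jointly connected} if $\sigma(\infty)$ is connected. They are \emph{periodically jointly connected} if, for some $T$, any $T$ consecutive graphs have a connected union.

\begin{fact}[{\cite[Theorem 3.1 and the remark after its proof]{LW04}}]\label{fact:LW}
Under the averaging rule in \eqref{eq:vicsek}, for any sequence of undirected graphs, every heading converges, and agents in the same component of $\sigma(\infty)$ have the same limit.
\end{fact}

A decision problem needs finitely described inputs. Arbitrary computable reals would make it undecidable for a trivial reason, since one could not tell whether two numbers are equal. Besides rational numbers we admit a single kind of constant. An agent whose headings are $\alpha,\alpha\rho,\alpha\rho^2,\dots$ is displaced, relative to an agent with heading $0$, by a total of
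\[
E(\alpha,\rho)=\sum_{k\ge0}\bigl(\exp(\I\alpha\rho^k)-1\bigr)=\sum_{j\ge1}\frac{(\I\alpha)^j}{j!\,(1-\rho^j)}.
\]

\begin{defi}\label{def:closed}
A point is given in \emph{closed form} if it is written as a rational point plus finitely many terms $\pm E(\alpha,\rho)$, with $\alpha,\rho$ rational and $0<\rho<1$.
\end{defi}

For example, $\exp(\I\alpha)-1=E(\alpha,1/2)-E(\alpha/2,1/2)$ has closed form for rational $\alpha$.

\begin{remark}
Our headings will be small numbers of both signs. To place them in $[0,2\pi)$, as in \cite{LW04}, add $1$ to every heading and rotate the plane by one radian. This changes no neighbor-graph.
\end{remark}

\section{Undecidability of multi-agent coordination}
\subsection{Notations and preliminaries}\label{sec:prelim}
We treat the two models together. In the velocity model we use only velocities $1+\I\theta$, and we call $\theta$ the heading. In the frame that moves along the real axis at unit speed, both models read
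\[
z_i(t+1)=z_i(t)+f(\theta_i(t)),\qquad\text{with } f(\theta)=\exp(\I\theta)-1\ \text{ or }\ f(\theta)=\I\theta .
\]
All positions below refer to this frame. In both cases $f(-\theta)=\overline{f(\theta)}$, $|f(\theta)|\le|\theta|$ and $|f(\theta)-\I\theta|\le\theta^2$.

A \emph{cluster} is a set of agents with the same position and heading; it stays together forever. Its \emph{mass} is the number of its agents. Only ratios of masses matter, so we allow positive rational masses and clear denominators at the end.

All our states are symmetric about the real axis. A cluster at $z$ with heading $\theta$ above the axis has a \emph{mirror image} of the same mass at $\bar z$ with heading $-\theta$. Clusters on the axis have heading $0$. The dynamics preserves this symmetry, so clusters on the axis never move. The purpose of the symmetry is that an agent which sees both a cluster and its image receives a total heading of $0$ from them. The following lemma uses this to hide all interactions except those along a given tree. We write $\dep(i)$ for the depth of a node, the root having depth $0$.

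\begin{lemma}\label{lemma:formation}
Let $\tree$ be a finite rooted tree and $d$ one of its nodes. Suppose each edge is declared a \emph{switch} or a \emph{bond}, and one of its ends is declared its \emph{upper} end. Then there are rational points $z_i^*$ $(i\in\tree)$ with $\im z_i^*>0$ and $|z_i^*-\dep(i)|<1/100$, and a rational number $z_o^*$ with $|z_o^*-\dep(d)-1|<1/100$, such that:
\begin{enumerate}
\item[\rm(1)] For an edge $ij$ with upper end $i$, we have $\im z_i^*>\im z_j^*$ and $|z_i^*-\overline{z_j^*}|>1$. The length $|z_i^*-z_j^*|$ is $1$ for a switch and less than $1$ for a bond.
\item[\rm(2)] If $ij$ is not an edge, then $|z_i^*-z_j^*|$ and $|z_i^*-\overline{z_j^*}|$ are both less than $1$ or both greater than $1$.
\item[\rm(3)] $|z_i^*-z_o^*|=1$ if and only if $i=d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given positive numbers $y_i$ $(i\in\tree)$, put $X_i=0$ at the root and $X_j=X_i+(y_i-y_j)^2$ for each child $j$ of $i$. Call $y$ \emph{good} if it is larger at the upper end of each edge than at the lower end, and
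\begin{equation}\label{eq:good}
X_v-X_u\notin\bigl[(y_u-y_v)^2,\ (y_u+y_v)^2\bigr]
\end{equation}
whenever $\dep(v)=\dep(u)+1$ and $v$ is not a child of $u$. The good vectors form an open set that is invariant under scaling. The $2|\tree|$ quantities $X_u\pm y_u^2$ are distinct polynomials in $y$, because $X_u-X_v$ contains the monomial $y_iy_j$ for each edge $ij$ between $u$ and $v$. So if a good vector exists, there is a \emph{generic} one, for which these quantities take distinct values.

We find a good vector by induction on $|\tree|$; a single node is trivial. Delete an edge at the root, with upper end $i$ and lower end $j$. This leaves a tree $\tree_1$ rooted at $i$ and a tree $\tree_2$ rooted at $j$. Take generic good vectors for both, and multiply the second by a small $\tau>0$. The deleted edge is then correctly oriented, and \eqref{eq:good} holds inside each part. Put $\varsigma=\dep(j)-\dep(i)$, and consider $u\in\tree_1$ and $v\in\tree_2$ with $\varsigma'=\dep(v)-\dep(u)\in\{1,-1\}$. As $\tau\to0$, we have $X_v-X_i\to\varsigma y_i^2$, and the forbidden interval shrinks to the point $y_u^2$. Hence the condition on this pair holds for small $\tau$ unless $X_i+\varsigma y_i^2=X_u+\varsigma'y_u^2$. By genericity this forces $u=i$ and $\varsigma'=\varsigma$. Then $v$ has the depth of the root of $\tree_2$, so $v=j$, and no condition is imposed on the pair $i,j$. This completes the induction.

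Now fix a generic good $y$ and a new small $\tau>0$. Place node $i$ at height $\tau y_i$, with the root on the imaginary axis and each child to the right of its parent at distance $1$. Then $\re z_i^*=\dep(i)-\tau^2X_i/2+O(\tau^4)$. For $\dep(v)=\dep(u)+1$ this gives
\begin{align*}
|z_u^*-z_v^*|^2&=1+\tau^2\bigl((y_u-y_v)^2-(X_v-X_u)\bigr)+O(\tau^4),\\
|z_u^*-\overline{z_v^*}|^2&=1+\tau^2\bigl((y_u+y_v)^2-(X_v-X_u)\bigr)+O(\tau^4).
\end{align*}
So \eqref{eq:good} gives (2) for consecutive depths; for other depths (2) is clear. Place $z_o^*$ like a child of $d$ of height $0$, so that $X_o=X_d+y_d^2$. The same expansion and genericity give (3).

Finally, move $z_o^*$ to a nearby rational number. Replace the vector from $z_o^*$ to $z_d^*$, and the vector of each switch, by a nearby rational unit vector. Replace the vector of each bond by a nearby rational vector of length less than $1$. Since $\tree$ is a tree, this determines rational points, and all strict inequalities persist.
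\end{proof}

We turn this \emph{formation} into a group of agents. Assume that $d$ is not the root, and call the root $e$. We use the following clusters, together with the mirror images of those off the axis:
\begin{itemize}
\item a cluster of mass $m_i$ near $z_i^*$ for each $i\in\tree$;
\item \emph{ground} clusters of mass $1/2$ at the points $-\frac12,\frac12,\dots,\max_i\dep(i)+\frac12$;
\item the \emph{anchor} $o$, of mass $m_o=1$, at $z_o^*$;
\item the \emph{scout} $s$, of mass $m_s$, near $z_s^*=z_e^*+\I$.
\end{itemize}
We also count $do$ and $se$ as switches, with upper ends $d$ and $s$. A switch is \emph{on} when its ends are neighbors. As long as the clusters are sufficiently near the formation, no adjacency can change except at the switches and their images. Each node of $\tree$ then sees its own image and exactly two ground clusters, and the scout sees no other cluster except possibly $e$.

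In our trees a node $i$ lies on at most one bond, whose other end we call $i'$. Let $C_i(t)$ be the set of clusters joined to $i$ by a switch that is on. By Lemma~\ref{lemma:formation}, near the formation the rule \eqref{eq:vicsek} becomes
\begin{equation}\label{eq:node}
\theta_i(t+1)=\frac{m_{i'}\theta_{i'}(t)+\sum_{j\in C_i(t)}m_j\theta_j(t)}{D_i+\sum_{j\in C_i(t)}m_j}\qquad(i\in\tree).
\end{equation}
Here the term with $i'$ is omitted if $i$ has no bond, and the constant $D_i$ is the total mass that $i$ sees, itself included, when all switches are off. Note that $\theta_i(t)$ does not occur on the right: it is cancelled by the image of $i$. The scout keeps its heading when $se$ is off. When $se$ is on,
\begin{equation}\label{eq:scout}
\theta_s(t+1)=\frac{m_s\theta_s(t)+m_e\theta_e(t)}{m_s+m_e}.
\end{equation}

\begin{lemma}\label{lemma:test}
For every $C>0$, the following holds for all sufficiently small $\e>0$ and all $0<\rho\le1$. Suppose that positions $z_i$ and real numbers $\Phi_i$, for $i\in\tree\cup\{o,s\}$, satisfy
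\[
|z_i-z_i^*+\I\e\Phi_i|\le C\e^2\rho^2,\qquad |\Phi_i|\le C\rho,
\]
and that $|\Phi_i-\Phi_j|\ge\rho/C$ for every switch $ij$. Then the clusters are near the formation, and a switch $ij$ with upper end $i$ has length less than $1$ if $\Phi_i>\Phi_j$ and greater than $1$ otherwise.
\end{lemma}
\begin{proof}
We have $|z_i-z_j|^2=1-2\e(\Phi_i-\Phi_j)\im(z_i^*-z_j^*)+O(\e^2\rho^2)$, with a constant depending only on $C$. The middle term dominates the last when $\e$ is small.
\end{proof}

\subsection{Leaderless coordination}
\begin{thm}\label{thm:main}
For every Turing machine $\mach$ there are integers $n$ and $T$, rational initial headings for $n$ agents, and an algorithm that assigns closed-form initial positions (not necessarily distinct) to each input word $w$, such that the Vicsek model behaves as follows.
\begin{enumerate}
\item[\rm(1)] If $\mach$ does not halt on $w$, then all headings converge to $0$ exponentially fast, and any $T$ consecutive neighbor-graphs have a connected union.
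\item[\rm(2)] If $\mach$ halts on $w$, then two agents eventually have constant and different headings, and $\sigma(\infty)$ is disconnected.
\end{enumerate}
The same holds for the velocity model, with fixed rational initial velocities and with rational initial positions. In both models only the positions of one cluster and of its mirror image depend on $w$.
\end{thm}

Here is the plan. We first write down all future headings and a schedule for the switches. We then place the agents so that these headings carry them to the formation in the limit. By Lemma~\ref{lemma:test}, a switch is on exactly when its upper end has farther to rise than its lower end, and this lets us verify the schedule.

The danger is that positions defined in this way might depend on the whole computation. To prevent this, node $d$ moves twice for each wire of a circuit: once when the bit is written, and once when it is read. It uses the same two headings whatever the bit is, and only their \emph{order} depends on the bit. The total displacement of $d$ is therefore independent of the computation, even though $f$ is nonlinear. Three lemmas carry out this plan.

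We call the integers $k\ge0$ \emph{slots}. The slots $4\gamma,\dots,4\gamma+3$ form \emph{gate} number $\gamma$. The first two are its \emph{write} slots, and the last two are its \emph{read} slots.

\begin{lemma}\label{lemma:program}
Given $\mach$, there are a positive multiple $L$ of $4$, a positive integer $\ell_0$, a map $\ell$ on the write slots, and a residue class modulo $L$ of read slots, called \emph{flags}, with the following properties.
\begin{enumerate}
\item[\rm(1)] Each write slot $k$ is of one of three kinds, depending only on $k$ modulo $L$: \emph{unused}, with $\ell(k)=\infty$; \emph{short}, with $\ell(k+L)=\ell(k)+L$ and $\ell(k)<k+2L$; or \emph{long}, with $\ell(k)=2k+\ell_0$. The finite values of $\ell$ are distinct, and a finite $\ell(k)$ is a read slot of a later gate than that of $k$.
\end{enumerate}
Moreover, each word $w$ determines bits $x_0,x_1,\dots$ and a finite set $S(w)$ of finite values of $\ell$, computable from $w$, such that:
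\begin{enumerate}
\item[\rm(2)] $x_{4\gamma}=x_{4\gamma+1}=x_{4\gamma+2}\,x_{4\gamma+3}$ for every $\gamma$.
\item[\rm(3)] For short or long $k$ we have $x_{\ell(k)}=1-x_k$, except that $x_{\ell(k)}=x_k=1$ if $\ell(k)\in S(w)$. The bits of all other read slots are independent of $w$.
\item[\rm(4)] $\mach$ halts on $w$ if and only if $x_k=0$ for some flag $k$.
\end{enumerate}
There is also an \emph{idle} sequence of bits, of period $L$, that satisfies {\rm(2)} and {\rm(3)} with $S=\emptyset$ and with the same bits in the other read slots.
\end{lemma}
\begin{proof}
We first pass to a finite automaton with a queue, in the manner of tag systems \cite{Min67}. Assume that $\mach$ has a one-way tape and that halting configurations repeat. A configuration is a word $\mathsf a_1\cdots\mathsf a_m$. Its successor is $\mathsf b_1\cdots\mathsf b_{m+1}$, where $\mathsf b_j$ is determined by the cells $j-1,j,j+1$. The queue holds $\mathsf a_1\cdots\mathsf a_m\#\#$. On removing $\mathsf a_j$ with $j\ge2$, the automaton appends $\mathsf b_{j-1}$. On removing the first $\#$ it appends $\mathsf b_m\mathsf b_{m+1}$, and on removing the second it appends $\#\#$. So each step appends at most two symbols. One bit of its state is $1$ until a halting state of $\mach$ is seen, and $0$ afterwards.

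Code the symbols by nonzero vectors in $\{0,1\}^B$. We run the automaton in stages $\nu=0,1,\dots$, each with an input $I_\nu$ and an output $O_\nu$ in $\{0,1\}^B$, and we add to its state a buffer that is initially $0$. If $I_\nu\ne0$, it makes one step on the symbol $I_\nu$, outputs the first appended symbol, and stores the second in the buffer; a missing symbol counts as $0$. If $I_\nu=0$, it only outputs and clears the buffer. We set
\[
I_0=0,\qquad I_{2\nu+1}=0,\qquad I_{2\nu+2}=O_\nu,
\]
except that $I_{2K},I_{2K+2},\dots,I_{4K-2}$ are the $K$ symbols of the initial queue. These replace $O_{K-1},\dots,O_{2K-2}$, which are all $0$. Symbols arrive only at even stages, so the buffer is always cleared in time. Appended symbols return in their original order and after the initial queue. Hence the simulation is faithful.

One stage is a Boolean map from state and input to next state and output. Realize it by a circuit of $R$ two-input NAND gates, numbered from $0$ in topological order, with constant inputs allowed. By inserting pairs of inverters and unconnected gates, we can arrange three things. Each gate has two outlets, each feeding at most one wire. Each input bit of the circuit feeds exactly one gate input. For $0\le j<B$, bit $j$ of $I_\nu$ feeds the first input of gate $2j$, and bit $j$ of $O_\nu$ leaves the first outlet of gate $R-B+j$.

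Concatenate one copy of this circuit for each stage, and put $L=4R$. The write slots are the outlets, the read slots are the gate inputs, and $\ell$ is the wiring. Wires inside a stage, and wires that carry the state to the next stage, are short. Bit $j$ of $O_\nu$ goes from slot $k=\nu L+4(R-B+j)$ to slot $(2\nu+2)L+8j+2=2k+8B+2$. These wires are long, with $\ell_0=8B+2$.

For a read slot, let $x_k$ be the value of that gate input. For a write slot, let $x_k$ be the complement of the gate's output. Let $S(w)$ consist of the read slots to which the initial queue gives the value $1$, and let the flags be the slots that read the halting bit of the state. Then (1)--(4) hold. The idle sequence is obtained by supplying no initial queue, so that all stages are identical.
\end{proof}

For a read slot $k$ we put $\ell(k)=k$. Slot $k$ will occupy the four time steps $4k,\dots,4k+3$, and we put $T=4L\ge16$.

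\paragraph{The agents.}
The \emph{core} of $\tree$ is a path $q',q,c,d,e$, rooted at $e$. The edge $q'q$ is a bond. The edges $qc$, $cd$, $de$ are switches, with the upper end written first. Node $d$ stores the bits, $c$ hands it the headings that write and read them, $q$ produces the headings for the long wires, and $e$ keeps the scout attached.

Some headings of $c$, $d$, $e$ will be produced from outside the core. We call the following ones \emph{supplied}:
\begin{itemize}
\item $\theta_c(4k+2)$, $\theta_c(4k+3)$, $\theta_d(4k)$, $\theta_d(4k+3)$ and $\theta_e(4k)$, for every $k$;
\item $\theta_c(4k)$, if $k$ is a read slot or a short slot;
\item $\theta_e(4k+1)$, if $k$ is a flag.
\end{itemize}
Their signs, which can be read from \eqref{eq:table} below, depend only on the time modulo $T$. For each $v\in\{c,d,e\}$ and each residue class modulo $T$ in which $\theta_v$ is supplied, we attach to $v$ a \emph{supply} of five new nodes $p,a,a',b,b'$. It has bonds $aa'$, $bb'$ and switches $pv$, $ap$, $pb$. The upper ends of these switches are the ones written first if the supplied heading is positive, and the others if it is negative. Bonds are oriented arbitrarily. This defines $\tree$, and we fix a formation by Lemma~\ref{lemma:formation}.

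Let $\lambda>0$ be a small rational number. From now on $O(\cdot)$ and $\asymp$ refer to $\lambda\to0$, with constants that do not depend on $w$ or on the time. Put $\Lambda=\lambda^4$ and $\eta=\lambda^{4T}$, and choose
\[
m_c=m_d=m_e=\lambda^2,\qquad m_s=\lambda^2\,\frac{4+\Lambda^L}{1-\Lambda^L},\qquad m_p=\eta\ \text{ in every supply}.
\]
For each bond $ii'$ we require $m_i=\mu D_{i'}$ and $m_{i'}=\mu D_i$, where $\mu=\lambda^2$ for $qq'$ and $\mu=\lambda$ in the supplies. Each $D_i$ is a sum of masses with fixed coefficients, to which the ground contributes $1$ and the anchor $0$ or $1$. So these requirements form a contracting linear system with nonnegative rational coefficients. It has a unique solution, which is positive and rational, with $m_i,m_{i'}\asymp\mu$. Thus all nodes of $\tree$ have mass $O(\lambda)$, and $1\le D_i\le3$.

Each bond consists of a node $i$ with a single switch $ij$, and a leaf $i'$. For these two nodes, \eqref{eq:node} is satisfied if
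\begin{equation}\label{eq:bond}
\theta_{i'}(t)=\mu\theta_i(t-1),\qquad
\theta_i(t+1)=(1-\beta_t)\mu^2\theta_i(t-1)+\beta_t\theta_j(t),
\end{equation}
where $\beta_t=m_j/(D_i+m_j)$ when $ij$ is on, and $\beta_t=0$ otherwise. We shall specify $\theta_i(t)$ for $t\ge-1$, and define $\theta_{i'}$ by the first equation.

\paragraph{The planned headings.}
Fix a word $w$ and its bits $x_k$. Let $\phi_k=1$ if $k$ is a flag, and $\phi_k=0$ otherwise. Let $\psi_k=-1$ if slot $k+1$ is long, and $\psi_k=1$ otherwise. Put
\[
g=\frac{\lambda^2}{D_d+\lambda^2},\qquad
\kappa=\frac1{D_d+\lambda^2+1},\qquad
\omega_k=4\lambda^2\kappa\phi_k,\qquad
\xi=\frac{m_s-\lambda^2g(1-\kappa)}{D_e+\lambda^2+m_s},
\]
so that $g\asymp\lambda^2$, $\kappa\asymp1$ and $\xi=O(\lambda^2)$. Put also
\[
h_{4\gamma}=0,\qquad h_{4\gamma+1}=-g\kappa\Lambda/2,\qquad h_{4\gamma+2}=h_{4\gamma+3}=g(1-\kappa/2).
\]
With the convention $\Lambda^\infty=0$, the planned headings of $c$, $d$, $e$ are
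\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
t&4k&4k+1&4k+2&4k+3\\ \hline
\theta_c(t)/\Lambda^k&-\Lambda^{\ell(k)-k}&-3\lambda^2/(D_c+\lambda^2)&2-\psi_k&\psi_k\\
\theta_d(t)/\Lambda^k&-3&-g(1-\kappa x_k)\Lambda^{\ell(k)-k}&-\omega_k&3+\omega_k+h_k\\
\theta_e(t)/\Lambda^k&4/\Lambda&-4\phi_k&\xi\phi_k&0
\end{array}
\end{equation}
For the scout we plan $\theta_s(t)=\Lambda^k$, where $k$ is the first flag with $4k+1\ge t$. For the anchor, $\theta_o=0$. The schedule of the switches is as follows.
\begin{itemize}
\item $cd$ is on exactly at the times $4k$.
\item $qc$ is on exactly at the times $4k+3$ with $\psi_k=-1$.
\item $de$ and $se$ are on exactly at the times $4k+1$ with $\phi_k=1$.
\item $do$ is \emph{off} exactly at the times $4k$ with $x_k=0$.
\end{itemize}

Write $F_i(t)=\sum_{t'\ge t}\theta_i(t')$. We call a switch $ij$ with upper end $i$ \emph{consistent} if there is a constant $C>0$ such that $F_i(t)-F_j(t)\ge\lambda^t/C$ whenever it is scheduled on, and $F_i(t)-F_j(t)\le-\lambda^t/C$ whenever it is scheduled off. Here $C$ may depend on $\lambda$, but not on $w$ or $t$. We call a sequence \emph{regular} if it is rational and, on each residue class modulo $T$, geometric with ratio $\lambda^T$ or $\lambda^{2T}$. The sequences $\theta_c$, $\theta_e$, $\theta_s$ are regular and independent of $w$.

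\begin{lemma}\label{lemma:core}
For small $\lambda$, there are regular headings for $q$ and $q'$, independent of $w$ and of size $O(\lambda^{t-2})$, such that:
\begin{enumerate}
\item[\rm(1)] With the scheduled switches, \eqref{eq:node} holds at $q$ and $q'$, and the scout obeys its rule. Moreover, \eqref{eq:node}, with the supply switches of the node off, yields every entry of \eqref{eq:table} at a time $t\ge1$ that is not supplied. The only exception is $\theta_e(4k+2)$ for a flag $k$ with $x_k=0$.
\item[\rm(2)] The switches $qc$, $cd$, $de$, $se$, $do$ are consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
For odd $t$ put
\[
\theta_q(t)=-\frac{D_c+m_q}{m_q}\,\lambda^{2t+2+4\ell_0}.
\]
These values satisfy \eqref{eq:bond} with $\mu=\lambda^2$, since $qc$ is off at even times. Whenever $qc$ is on, $\theta_c(t)=-\lambda^{t-3}$. So for the values $Y(t)=\theta_q(t)\lambda^{-t}$ at even times, \eqref{eq:bond} reads
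\[
Y(t+1)=(1-\beta_t)\lambda^2Y(t-1)-\beta_t\lambda^{-4}\qquad(t\text{ odd}).
\]
This recurrence is contracting, and $\beta_t=O(\lambda^2)$ has period $T$. We take its periodic solution, which is rational, nonpositive and $O(\lambda^{-2})$.

(1) If $k$ is long, then $qc$ is on at time $4k-1$, which gives $\theta_c(4k)=-\lambda^{8k+4\ell_0}=-\Lambda^{\ell(k)}$. At time $4k$ the switch $cd$ is on. This gives $\theta_c(4k+1)$ as in the table, and
\[
\theta_d(4k+1)=\frac{\lambda^2\theta_c(4k)}{D_d+\lambda^2+x_k}=-g(1-\kappa x_k)\Lambda^{\ell(k)} .
\]
If $k$ is a flag, then $de$, $se$ and $do$ are on at time $4k+1$. This gives $\theta_d(4k+2)=-\omega_k\Lambda^k$. By \eqref{eq:scout} and the choice of $m_s$, it gives $\theta_s(4k+2)=\Lambda^{k+L}$. For $e$, the rule \eqref{eq:node} returns
\begin{equation}\label{eq:flag}
\frac{m_s-\lambda^2g(1-\kappa x_k)}{D_e+\lambda^2+m_s}\,\Lambda^k,
\end{equation}
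which is the planned value $\xi\Lambda^k$ if $x_k=1$. Every other entry that is not supplied equals $0$, as it should: at the preceding time no switch at that node is on, apart from $do$.

(2) Summing the planned headings gives, with errors $O(\lambda)$,
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
t&4k&4k+1&4k+2&4k+3\\ \hline
F_c(t)/\Lambda^k&1\text{ or }2&2&2&\psi_k\\
F_d(t)/\Lambda^k&0&3&3&3\\
F_e(t)/\Lambda^k&4/\Lambda+4-4\phi_k&4-4\phi_k&4&4\\
F_s(t)/\Lambda^k&2\phi_k&\phi_k&0&0
\end{array}
\]
In addition, $F_q(t)\le0$ for all $t$, $F_q(4k+3)=O(\lambda^2\Lambda^k)$, and $F_o=0$. This proves the consistency of $qc$, $cd$, $de$ and $se$, and the required inequalities for $do$ except at the times $4k$. At those times,
\[
F_d(4k)=\sum_{j\ge k}\Bigl(h_j\Lambda^j-g(1-\kappa x_j)\Lambda^{\ell(j)}\Bigr).
\]
The term with index $j$ is $O(g\Lambda^j)$, and it equals $g\kappa(x_j-\frac12)\Lambda^j$ if $j$ is a read slot. Hence for a read slot $k$,
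\[
F_d(4k)=g\kappa\Lambda^k\bigl(x_k-\tfrac12+O(\Lambda)\bigr).
\]
Now let $k$ be a write slot, and let $j,j+1$ be the read slots of its gate. At both write slots of this gate the value of $\ell$ is at least $j+4$. Taking $h_{j-1}$ into account, we get
\[
F_d(4k)=g\kappa\Lambda^{j}\bigl((x_j-1)+(x_{j+1}-\tfrac12)\Lambda+O(\Lambda^2)\bigr).
\]
This is positive if and only if $x_jx_{j+1}=1$, that is, $x_k=1$. In both cases $F_d(4k)$ has the required sign and modulus at least $g\kappa\Lambda^{k+3}/4$.
\end{proof}

\begin{lemma}\label{lemma:supply}
For small $\lambda$, each supply has regular headings and a schedule, both independent of $w$, with the following properties. Its switch $pv$ is on exactly one step before the times it serves, and \eqref{eq:node} then gives $v$ the heading planned in \eqref{eq:table}. The rule \eqref{eq:node} holds at its five nodes, and its three switches are consistent. Moreover, for all $t$ and each of its nodes $i$,
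\begin{equation}\label{eq:supplybounds}
|F_p(t)-F_v(t)|\ge\lambda^{t-T},\qquad \eta\,|\theta_i(t)|=O(\lambda^{t-5}).
\end{equation}
\end{lemma}
\begin{proof}
Call $t$ a \emph{contact time} if the supply serves the time $t+1$. The contact times form a residue class modulo $T$. By \eqref{eq:table} and Lemma~\ref{lemma:program}(1), there are rational numbers $\chi$ and $\alpha$, independent of $w$, such that at all contact times
\[
\theta_v(t)=\chi\lambda^t,\qquad\theta_v(t+1)=\alpha\lambda^t,\qquad\text{with }\ \chi=O(\lambda^{-4}),\quad \lambda^{2T+1}\le|\alpha|=O(\lambda^{-3}).
\]
At these times no other switch at $v$ is on, except $do$ when $v=d$. Negating all headings and exchanging upper and lower ends preserves both \eqref{eq:node} and consistency, so we may assume $\alpha>0$.

Put $P=\alpha(D+\eta)/\eta$, where $D=D_d+1$ if $v=d$, and $D=D_v$ otherwise. Then $P\ge\lambda^{1-2T}$ and $\eta P=O(\lambda^{-3})$. Put
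\[
A_a=\frac{D_p+m_a}{m_a},\qquad A_b=\frac{D_p+m_b}{m_b},\qquad
\delta=\frac{\lambda^2}{D_p+m_b+\lambda^2},\qquad N=\Bigl(1+\frac\delta2\Bigr)P .
\]
Thus $A_a,A_b\asymp\lambda^{-1}$ and $\delta\asymp\lambda^2$.

In the rest of the proof, $t$ ranges over all integers with the parity of the contact times. We schedule $pb$ to be on exactly at the times $t$, and $ap$ exactly at the times $t+1$. Let $N_t=(1-\delta)N-\delta\chi$ if $t$ is in the residue class of the contact times, and $N_t=N$ otherwise. With $\beta=\eta/(D_a+\eta)$, let
\[
\widetilde N_t=\beta\sum_{j\ge0}(1-\beta)^jN_{t-2j}.
\]
This is a rational, periodic, weighted average of the two values of $N_t$, and $\widetilde N_t=(1-\beta)\widetilde N_{t-2}+\beta N_t$. Define
\begin{align*}
\theta_p(t)&=P\lambda^t,&\theta_p(t+1)&=-N_t\lambda^t,\\
\theta_a(t)&=-\widetilde N_{t-2}\lambda^{t-2},&\theta_a(t+1)&=A_aP\lambda^{t+2},\\
\theta_b(t)&=-A_bN\lambda^t,&\theta_b(t+1)&=P\lambda^t .
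\end{align*}
Substitution verifies \eqref{eq:bond} at $a$ and $b$, with $\mu=\lambda$, and \eqref{eq:node} at $p$. At a contact time, $v$ receives $\eta P\lambda^t/(D+\eta)=\alpha\lambda^t$, as planned. All five headings at time $t$ or $t+1$ are bounded as in \eqref{eq:supplybounds}, because $\eta P=O(\lambda^{-3})$.

It remains to check consistency. We have $P-N_t=\delta P(\frac12+O(\lambda))$ at contact times, and $P-N_t=-\delta P/2$ otherwise. In particular $N_t/P$ and $\widetilde N_t/P$ are $1+O(\lambda^2)$. Therefore, in units of $P\lambda^t$,
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
&F_p&F_a&F_b&F_v\\ \hline
\text{at time }t&\pm\delta/2+O(\lambda^3)&-\lambda^{-2}+O(1)&-A_b+O(1)&O(\lambda^3)\\
\text{at time }t+1&-1+O(\lambda^2)&-1+A_a\lambda^2+O(\lambda^2)&1+O(\lambda)&O(\lambda^3)
\end{array}
\]
where the sign is $+$ exactly at contact times. For the last column we used $F_v(t)=O(\lambda^{t-4})$ and $P\ge\lambda^{1-2T}$. Since $A_a\lambda^2\asymp\lambda$, all three switches are consistent. Finally, $|F_p-F_v|\ge\delta P\lambda^t/4\ge\lambda^{t-T}$ at both times.
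\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda$ so small that the two preceding lemmas and the estimates below hold. Clearing the denominators of the masses fixes $n$. Then fix a sufficiently small rational $\e>0$. Neither choice depends on $w$. The \emph{planned state} at time $t$ has headings $\e\theta_i(t)$ and positions
\begin{equation}\label{eq:positions}
z_i(t)=z_i^*-\sum_{t'\ge t}f(\e\theta_i(t')),
\end{equation}
completed by the mirror images and the clusters on the axis. We start the system in the planned state at time $0$.

\emph{The initial state.} The only planned headings that depend on $w$ are the $\theta_d(4k+1)$. So the initial headings are rational and independent of $w$, and the initial positions other than that of $d$ and its image are independent of $w$. For a regular sequence, the sum in \eqref{eq:positions} is a sum of $T$ values of $E$ in the Vicsek model, and a rational point in the velocity model. This covers every cluster except $d$. It also covers the point $z_d^{\rm idle}$ obtained from \eqref{eq:positions} at $t=0$ with the idle bits, for which $\theta_d$ is regular.

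Let $k$ be short or long, with $\ell(k)\notin S(w)$. By Lemma~\ref{lemma:program}(3), the headings of $d$ at the times $4k+1$ and $4\ell(k)+1$ are
\[
-g\Lambda^{\ell(k)}\qquad\text{and}\qquad -g(1-\kappa)\Lambda^{\ell(k)}
\]
in one order or the other. If $\ell(k)\in S(w)$, both equal the second value. All remaining headings of $d$ are the same as for the idle bits. The series \eqref{eq:positions} converges absolutely and may be rearranged, so
\begin{equation}\label{eq:input}
z_d(0)=z_d^{\rm idle}+\sum_{j\in S(w)}\Bigl(f(-\e g\Lambda^j)-f\bigl(-\e g(1-\kappa)\Lambda^j\bigr)\Bigr).
\end{equation}
This finite expression is computable from $w$. It has closed form in the Vicsek model and is rational in the velocity model.

\emph{The system follows the plan.} All planned headings are bounded by a constant times $\lambda^t$, uniformly in $w$. Hence $z_i(t)$ differs from $z_i^*-\I\e F_i(t)$ by at most a constant times $\e^2\lambda^{2t}$. All switches are consistent, so Lemma~\ref{lemma:test} applies with $\rho=\lambda^t$ and $\Phi_i=F_i(t)$. It shows that in the planned state every switch is as scheduled. By Lemmas~\ref{lemma:core} and \ref{lemma:supply} and induction on $t$, the system is in the planned state up to time $4k+1$, where $k$ is the first flag with $x_k=0$. If there is no such flag, it is in the planned state forever.

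\emph{Suppose $\mach$ does not halt on $w$.} Then there is no such flag, and all headings tend to $0$ exponentially fast. At every time, the nodes of $\tree$, their images and the anchor are connected through the ground clusters. The scout and its image are joined to them once in every $T$ steps. This proves (1).

\emph{Suppose $\mach$ halts on $w$.} Let $k$ be the first flag with $x_k=0$. By \eqref{eq:flag}, the state at time $4k+2$ is as planned, except that the heading of $e$ is too small by $\e\Delta$, where
\[
\Delta=\frac{\lambda^2g\kappa\,\Lambda^k}{D_e+\lambda^2+m_s}\asymp\lambda^{4k+4}.
\]
No switch at $e$ is on at that time, so by \eqref{eq:node} the error enters no heading at the next step. It only shifts the position of $e$, by $-\I\e\Delta$ plus an error of at most $\e^2\Lambda^{2k}$.

Put $t_1=4k+T$. We claim that for $4k+3\le t\le t_1$, this shift (with its mirror image) is the only difference between the actual and the planned state. Indeed, $\Lambda^k\le\lambda^{t-T}$ in this range, so we can apply Lemma~\ref{lemma:test} with $\Phi_e=F_e(t)+\Delta$ and a larger constant. The switches $de$ and $se$ are scheduled off throughout the range. They stay off, because $e$ is their lower end and $\Delta>0$. The switches from $e$ to its supplies are as scheduled by \eqref{eq:supplybounds}, since $\Delta\le\frac12\lambda^{t-T}$. The claim follows by induction. As $F_e(t_1)>F_s(t_1)$, the actual positions satisfy
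\begin{equation}\label{eq:gap}
\im\bigl(z_s(t_1)-z_e(t_1)\bigr)\ge1+\e\Delta/2 .
\end{equation}

We now show that the scout never meets another cluster again. For $t\ge t_1$, write the actual headings as $\e\vartheta_i(t)$, and put
\[
M(t)=\max\Bigl\{\max_{i\text{ in the core}}|\vartheta_i(t)|,\ \ \frac\eta\lambda\max_{i\text{ in a supply}}|\vartheta_i(t)|\Bigr\}.
\]
By \eqref{eq:table}, Lemma~\ref{lemma:core} and \eqref{eq:supplybounds}, $M(t_1)=O(\lambda^{t_1-6})$. Since $T\ge16$, this gives $M(t_1)<\Delta/4$.

Suppose that from time $t_1$ to time $t$ the scout has been isolated and the nodes of $\tree$ have been near the formation. In \eqref{eq:node}, every denominator is at least $1$, every node of $\tree$ has mass $O(\lambda)$, and the only supply nodes adjacent to the core have mass $\eta$. Hence, \emph{whichever switches are on}, each of these steps multiplies $M$ by at most $O(\lambda)\le1/2$. It follows that between the times $t_1$ and $t+1$, each node moves by at most $2\e\lambda M(t_1)/\eta$. So the nodes are still near the formation, as $\e$ is small. Node $e$ itself moves by at most $2\e M(t_1)<\e\Delta/2$.

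Meanwhile the scout keeps its heading $\e\Lambda^{k+L}>0$, and in each step it rises by more than it moves sideways. By \eqref{eq:gap} it is still more than $1$ above $e$, and so more than $1$ above the image of $e$ and its own image. Every other cluster lies within $1/50$ of the real axis and at distance at least $1/2$ from the imaginary axis. At time $t_1$ the scout was within $1/50$ of the point $\I$. If it has risen by more than $1/25$, it is more than $1$ above all these clusters. Otherwise its distance from each of them is at least $\sqrt{0.44^2+0.96^2}>1$. So the scout is isolated at time $t+1$, and by induction forever.

Thus the scout and its image keep the headings $\e\Lambda^{k+L}$ and $-\e\Lambda^{k+L}$, and each is a component of $\sigma(\infty)$. This proves (2).
\end{proof}

\begin{coro}\label{coro:undecidable}
There is an integer $n$ for which the following hold for groups of $n$ agents.
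\begin{enumerate}
\item[\rm(1)] In the Vicsek model with rational headings and closed-form positions, the set of initial states that coordinate is not recursively enumerable, and in particular not decidable. The same is true of the set of initial states whose graphs are finally jointly connected, and of the set whose graphs are periodically jointly connected.
\item[\rm(2)] The same statements hold for the velocity model with rational initial data. There, coordination is $\Pi^0_1$-complete, that is, equivalent to non-halting.
\item[\rm(3)] In either setting, no computable function of the initial data bounds the last time at which agents from different components of $\sigma(\infty)$ are neighbors.
\end{enumerate}
\end{coro}
\begin{proof}
Apply Theorem~\ref{thm:main} to a universal machine. Its non-halting inputs form a $\Pi^0_1$-complete set. This gives (1), and (2) except for membership in $\Pi^0_1$.

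For membership, call a state of the velocity model \emph{split} if the agents can be divided into two nonempty groups such that, in one of the two coordinates, every position in the first group exceeds every position in the second by more than $1$, and every velocity in the first exceeds every velocity in the second. In a split state the groups do not interact, and the gap between their velocities does not shrink. So the state remains split and does not coordinate. Conversely, by Fact~\ref{fact:LW} applied to each coordinate, all velocities converge, and if the limits are not all equal then the state is eventually split. Exact rational simulation therefore detects every failure to coordinate.

For (3), if $\mach$ halts on $w$, then the scout is a neighbor of $e$ at time $4k+1$, where $k$ is the first flag with $x_k=0$, and the two lie in different components of $\sigma(\infty)$. A computable bound on this time would decide halting.
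\end{proof}

\begin{remark}
By part (1), however one effectively lists sufficient conditions for coordination, each checkable from the initial state, some coordinating state satisfies none of them.

The difficulty does not come from deciding ties between real numbers. While the computation runs, no switch ever has length exactly $1$, and the argument after time $t_1$ does not depend on which switches of $\tree$ are on. Adjacency between clusters on the axis plays no role. So Theorem~\ref{thm:main} holds equally for open neighborhoods. Nor is the computation hidden in the constants: apart from the finite sum in \eqref{eq:input}, which lists the bits of the input, all instances use the same finitely many values of $E$.
\end{remark}

\subsection{Leader-following coordination}
In the leader-following model of \cite{JLM03,LW04}, one agent keeps a fixed heading, and the others average as before, counting the leader when it is a neighbor. Coordination now means that every heading converges to that of the leader. The velocity model with a leader is defined in the same way.

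\begin{thm}\label{thm:leader}
For some fixed number of agents, leader-following coordination is undecidable in the Vicsek model with rational headings and closed-form positions, and in the velocity model with rational initial data.
\end{thm}
\begin{proof}
In the instances of Theorem~\ref{thm:main} for a universal machine, declare one ground agent to be the leader. By symmetry its heading was already $0$ at all times, so no trajectory changes. All headings converge to $0$ if and only if the machine does not halt.
\end{proof}

\section{Conclusions and further work}
The theorems of \cite{JLM03,LW04} derive coordination from the connectivity of the neighbor-graphs, and \cite{LW04} asks for conditions on the initial state instead. This paper has shown that, for a fixed number of agents in the plane, neither coordination nor these connectivity hypotheses can be decided from the initial state. This holds for closed-form positions in the Vicsek model and for rational data in the velocity model. Checkable conditions for coordination must therefore leave some cases undecided, restrict the initial states, or modify the rule.

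Three questions remain. First, we do not know whether coordination in the constant-speed model is undecidable when the positions, too, are rational. Second, our instances rely on exact symmetry and on a very large number of agents. It would be interesting to know whether coordination is decidable for a few agents, or can be predicted for almost every initial state. Third, we have used arithmetic averaging and the order of updates of \cite{LW04}, in which an agent moves with its old heading. The circular mean of \cite{Vicsek95}, and the order of updates of \cite{Cha14}, in which an agent moves with its new velocity, are not covered by our proof.

\end{document}
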